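# Whether Lagrangian Training Ends Fair Is Undecidable, Even for Logistic Regression with One Parity Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classifiers are often trained by taking gradient steps on a Lagrangian while its multiplier is adjusted slowly. We ask whether one can tell from the training data that such a run will end fair. We show that no algorithm can, even for logistic regression on a cube with a single sigmoid demographic parity constraint. For the proximal-perturbed Lagrangian method PLADA, and for gradient descent-ascent with harmonic dual steps, we compile any two-counter machine into a dataset. If the machine halts, training converges to a KKT point. Otherwise it violates the constraint by a fixed amount infinitely often. This holds for every rational choice of hyperparameters and every initial classifier, with multipliers in $[-2,2]$. Consequently, convergent runs have no computable iteration bound, and the feasibility theorem stated for PLADA is false. A logarithmically weighted mixture of the PLADA iterates is nevertheless always asymptotically fair.

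## 1 Introduction

Classifiers used in lending, hiring and criminal justice are increasingly required to treat demographic groups alike. A common way to meet such a requirement is to write it as a constraint and attach a multiplier. The multiplier rises while the model is unfair and falls while the constraint has slack. Its step size is often sent to zero, in the hope that the model will follow it to an equilibrium.

The paper *A Modified Proximal-Perturbed Lagrangian for Non-Convex Non-Smooth Representatives of Fairness Constraints*, cited below as [P], develops this idea. Its algorithm, PLADA, keeps every parameter fixed except a dual step of order $1/k$. Theorem 2 of [P] asserts that all limit points are feasible when the multipliers are bounded. The proof uses convergence of the primal iterates, but the preceding analysis shows only that their increments vanish on average. This leaves room for runs that rest for longer and longer periods and then jump.

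It is natural to look for the missing hypothesis: *on which datasets does the run end fair?* We show that this class has no computable description, already for the first experimental model of [P]. The jumps can be made to execute an arbitrary program.

### 1.1 RELATED WORK

Slow multiplier updates are standard in constrained reinforcement learning (Borkar, 2005; Tessler et al., 2019) and appear in the proximal-perturbed method of Kim et al. (2024). Other designs have polynomial complexity bounds under suitable assumptions. These include descent-ascent with a fast maximizing player (Lin et al., 2020), switching subgradients (Huang & Lin, 2023), and recent augmented Lagrangian methods (Liu et al., 2026; Zhu & Li, 2026). Min-max dynamics are known to cycle (Hsieh et al., 2021), and non-convexity motivates returning a mixture of iterates (Cotter et al., 2019). Examples of cycling leave open whether the bad instances can be recognized, and how long the good ones take.

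The closest results concern the computational power of learning dynamics. Chatziafratis et al. (2019) show that online gradient descent, fed a designed sequence of examples, can carry out polynomial-space computations. Andrade et al. (2023) prove Turing completeness of continuous-time replicator dynamics in matrix games, using specially encoded initial conditions. We obtain undecidability for discrete full-batch training, with a convex loss, one scalar multiplier and an arbitrary initial classifier. We know of no earlier undecidability result for Lagrangian training.

Several ingredients are classical: counter machines (Minsky, 1967), unbounded memory in real coordinates (Moore, 1990), two-phase clocks (Branicky, 1995), relaxation oscillations, and successive projections onto hyperplanes. The main new obstacle is that the logistic loss is strictly convex in every score, so it constantly erases whatever the weights store. We make this erasure isotropic and store information in ratios.

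### 1.2 OUR CONTRIBUTIONS

- We show that logistic regression under one demographic parity constraint simulates any two-counter machine when trained with a harmonic dual step. One constraint is the minimum, since without it the problem is convex.
- We deduce that convergence and asymptotic fairness are undecidable, and that convergent runs have no computable complexity bound. Eventual fairness within a given tolerance is $\Sigma^0_2$-hard.
- We identify a guarantee that survives. For this model the multipliers of PLADA are automatically bounded, and the step-weighted mixture has violation $O(1/\log T)$. The uniform mixture can remain unfair.

## 2 PRELIMINARIES

### 2.1 FAIR CLASSIFICATION

A dataset consists of $N$ records with features $x_i\in\mathbb Q^d$ and labels $y_i\in\{\pm1\}$. It is partitioned into a protected group $I_p$ and an unprotected group $I_u$. With $\sigma(t)=1/(1+e^{-t})$, put

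$$F(\theta)=\frac1N\sum_{i=1}^N\log(1+e^{-y_i\theta^\top x_i}),\qquad D(\theta)=\frac1{|I_p|}\sum_{i\in I_p}\sigma(\theta^\top x_i)-\frac1{|I_u|}\sum_{i\in I_u}\sigma(\theta^\top x_i).$$

An *instance* is a dataset together with a rational $\varepsilon>0$. It defines the problem

$$\min_{\theta\in\Theta}F(\theta)\quad\text{s.t.}\quad G(\theta):=|D(\theta)|-\varepsilon\le0,\qquad \Theta=[-1,1]^d. \tag{1}$$

This is the model of [P, equations (15)–(16)]. Let $L_F$ and $M_G$ be the Lipschitz constants of $\nabla F$ and $G$, and let $\partial G$ be the Clarke subdifferential. The KKT pairs are the zeros of

$$\operatorname{Res}(\theta,\lambda)=\operatorname{dist}\big(0,\nabla F(\theta)+\lambda\,\partial G(\theta)+\mathcal N_\Theta(\theta)\big)+\big|\min\{\lambda,-G(\theta)\}\big|.$$

### 2.2 LAGRANGIAN METHODS WITH A SLOW MULTIPLIER

**PLADA** has positive parameters $\eta,\tau,\rho,\kappa,\gamma_0$. With $B_G=\max_\Theta|G|$, it iterates

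$$\begin{aligned}
\theta_{k+1}&\in\operatorname*{argmin}_{\theta\in\Theta}\Big\{\langle\nabla F(\theta_k),\theta\rangle+\lambda_kG(\theta)+\tfrac1{2\eta}\|\theta-\theta_k\|^2\Big\},\\
u_{k+1}&=\Pi_{[0,B_G]}[u_k-\tau\lambda_k],\\
\mu_{k+1}&=\mu_k+\tfrac{\gamma_k}{\rho}(\lambda_k-\mu_k),\qquad \gamma_k=\min\Big\{\gamma_0,\frac{\rho\kappa}{(k+1)(1+|\lambda_k-\mu_k|^2)}\Big\},\\
\lambda_{k+1}&=\mu_{k+1}+\rho\,(G(\theta_{k+1})+u_{k+1}).
\end{aligned}$$

We omit the perturbation variable of [P], which does not affect these updates.

**Gradient descent-ascent (GDA)** iterates

$$\theta_{k+1}\in\Pi_\Theta\big[\theta_k-\eta(\nabla F(\theta_k)+\lambda_k\partial G(\theta_k))\big],\qquad \lambda_{k+1}=[\lambda_k+\gamma_kG(\theta_k)]_+,\qquad\gamma_k=\frac{\kappa}{k+1}.$$

For GDA we set $\mu_k=\lambda_k$ and $\rho=0$. A *run* of either method starts at any $\theta_0\in\Theta$, with zero multipliers and zero slack. Arithmetic is exact.

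### 2.3 COUNTER MACHINES

A two-counter machine is a finite program acting on two nonnegative integers, both initially zero. An instruction increments a counter, decrements a counter known to be positive, branches on whether a counter is zero, or halts. We assume that there is exactly one halt instruction, possibly unreachable, and that one other instruction is *marked*.

These machines simulate Turing machines, so their halting problem is undecidable (Minsky, 1967). Deciding whether the marked instruction is executed finitely often is $\Sigma^0_2$-hard. Indeed, a machine can execute it once for each element of a given computably enumerable set, and finiteness of such sets is $\Sigma^0_2$-complete (Soare, 1987).

## 3 A FAIRNESS CONSTRAINT THAT RUNS A PROGRAM

The weights consist of a bias $\theta^0$, several *bits* $v_q=(1+\theta^q)/2\in[0,1]$, and six *registers* $w\in[-1,1]^6$. The loss holds the bias at $1$. The multiplier oscillates between about $1/2$ and about $1$, and each oscillation passes a token from one bit to the next. A bit that holds the token may act on the registers.

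### 3.1 THE PROGRAM GRAPH AND ITS POTENTIAL

An *operation* is an affine form $S(w)$ with a sign $\chi$. We write $\mathrm{At}(S)$ when $\chi=-1$ and $\mathrm{Re}(S)$ when $\chi=+1$. These will attract the registers to the hyperplane $S=0$ and repel them from it, respectively.

The counters are stored as $\log_2(w_1/w_2)$ and $\log_2(w_3/w_4)$. An instruction on the pair $(w_i,w_j)$ becomes a block of vertices, joined in the order shown.

| Block | Vertices |
|---|---|
| start | $\mathrm{At}(w_1+\dots+w_6-7)$, then two idle vertices |
| increment | $\mathrm{At}(w_5),\ \mathrm{At}(w_6),\ \mathrm{At}(w_j-w_5)$ |
| decrement | $\mathrm{At}(w_5),\ \mathrm{At}(w_6),\ \mathrm{At}(w_i-w_5)$ |
| test | $\mathrm{At}(w_5),\ \mathrm{At}(w_6),\ \mathrm{At}(w_i-w_5),\ \mathrm{At}(w_j-w_6),\ \mathrm{At}(3w_5+2w_6),\ \mathrm{Re}(w_5)$, then a fork |
| nonzero arm of the fork | $\mathrm{At}(w_5-1),\ \mathrm{At}(w_5)$ |
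| zero arm of the fork | $\mathrm{At}(w_5+1),\ \mathrm{At}(w_5)$ |
| halt | one idle vertex |

In addition, insert an idle vertex after every At vertex. Join the end of each block or arm to the block of the next instruction. The resulting directed graph $Q$ has no cycle of length at most three, even when directions are ignored. Let $q_s$ be its first vertex, $q_h$ the halt vertex, and $q_m$ the first idle vertex of the marked block.

There is one bit for each vertex, and one extra bit $v_*$. Fix $b=10^{-3}$, $\delta=10^{-5}$ and $J(s,t)=st(s-t)(2st-1)$, and define

$$\begin{aligned}
V(v)={}&\tfrac94-\sum_{q\in Q}\big(v_q+\tfrac12v_q^2\big)+b\sum_{q\to r}J(v_q,v_r)+2\sum_{\{q,r\}\text{ non-adjacent}}v_qv_r\\
&-\tfrac{3b}2v_{q_s}(1-v_{q_s})^2+\tfrac1{20}v_{q_m}^2(3-2v_{q_m})-v_{q_h}\big(\tfrac32v_*-\tfrac18v_*^2\big)+2v_*\sum_{q\in Q\setminus\{q_h\}}v_q .
\end{aligned}\tag{2}$$

The last sum on the first line is over unordered pairs of distinct vertices. The first line makes each bit bistable, and $J$ makes the token move forward. The second line handles starting, marking and halting.

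### 3.2 DESCRIPTION OF THE DATASET

On the face $\theta^0=1$, every rational affine function of $(v,w)$ is the score $\theta^\top x$ of a rational feature vector. We specify a finite list of such scores, with positive rational weights $m_j$.

**Control records.** Choose an integer $C_0>0$ with $V+C_0\ge|Q|+2$ on the cube of bits. Take scores $s_j(v)$ such that $\sum_jm_j(\sigma(s_j(v))-\frac12)$ is within $\delta/1000$ of $V+C_0$ in the $C^2$ norm on this cube.

Such scores exist, because one-hidden-layer networks with a bounded nonconstant $C^2$ activation are dense in $C^2$ on compact sets (Hornik, 1991). Negative weights can be absorbed into the scores, since $\sigma-\frac12$ is odd. The $C^2$ error is computable, so a rational choice can be found by enumeration.

**Operation records.** For each operation vertex $q$, take the two scores $\chi_qv_q\pm S_q(w)$. For each signed permutation $\pi\ne\mathrm{id}$ of the six registers, also take the two scores $\pm S_q(\pi w)$. All these scores have weight $\delta$. The latter pairs cancel in $D$ and serve to symmetrize the loss.

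**The two groups.** Let $x_j$ be the feature vectors listed so far, and put $K=1+\sum_jm_j|x_j^0|$. Choose a small rational $\omega>0$, and then a much smaller rational $\nu>0$.

- The protected group is a fraction $\omega$ of the data. Within it, $x_j$ has frequency $\nu m_j$, split equally between the two labels. Its remaining records have zero features.
- The unprotected group consists of $(\bar x,+1)$ and $(-\bar x,-1)$ in equal numbers. Here $\bar x$ is $\nu/(1-\omega)$ times the vector with entry $2K$ at the bias, $-1$ at every bit and $0$ at the registers.

Rational frequencies are realized by repeating records. Finally, set $\varepsilon=\nu C_0$.

On the face $\theta^0=1$ we have $D>0$. There $G=\nu g$ is smooth, with

$$g=\widetilde V(v)+\delta\sum_q\chi_qB(v_q,S_q(w)),\qquad B(v,s)=\sigma(v+s)+\sigma(v-s)-1, \tag{3}$$

where $\|\widetilde V-V\|_{C^2}\le\delta/1000$. Since $B(0,s)=0$, an operation is switched off exactly when its bit is zero.

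## 4 FAIRNESS GUARANTEES AND THEIR LIMITS

We first record what holds on every dataset. The argument is the usual Slater bound on dual iterates (cf. Nedić & Ozdaglar, 2009).

**Proposition 1** (Weighted fairness). *In every run of PLADA on (1), the multipliers are bounded and*
$$\frac{\sum_{k=1}^T\gamma_kG(\theta_k)}{\sum_{k=1}^T\gamma_k}\le O\Big(\frac1{\log T}\Big).$$

### 4.1 MAIN RESULTS

**Theorem 1** (Simulation). *Fix PLADA or GDA, with any positive rational parameters. From a two-counter machine $M$ one can compute an instance of (1) and a rational $\nu>0$ such that the instance has a KKT pair and $\eta(L_F+3\rho M_G^2)<1$. Every run on it satisfies $|\lambda_k|\le2$ for all $k$, together with the following.*

*(a) If $M$ halts after $n$ instructions, then $(\theta_k,\lambda_k)$ converges to a KKT pair and $\operatorname{Res}(\theta_k,\lambda_k)\to0$. However, $\operatorname{Res}(\theta_k,\lambda_k)\ge\nu/40$ for all $k\le n$.*

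*(b) If $M$ does not halt, then $\theta_k$ does not converge, $\operatorname{Res}(\theta_k,\lambda_k)\ge\nu/40$ for all $k$, and*
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}G(\theta_k)\ge\frac\nu2.$$

*(c) The bound $G(\theta_k)\le0.77\nu$ holds for all large $k$ if and only if $M$ executes its marked instruction finitely often.*

The proof is in Appendix C.2 and rests on the lemmas of Appendix B.

**Remark 1.** Choose the parameters of PLADA in the ranges required by [P], and let $M$ loop forever. Then Assumptions 1–5 of [P] and its step-size conditions all hold. By (b), some limit point is infeasible. Hence Theorem 2 of [P] is false as stated.

**Theorem 2** (Undecidability). *Fix either method with positive rational parameters, and start it at $\theta_0=0$.*

*(i) Each of the following properties of an instance is undecidable: the iterates converge; every limit point is feasible; $\liminf_k\operatorname{Res}(\theta_k,\lambda_k)=0$; the uniform mixture is asymptotically fair, meaning $\limsup_T\frac1T\sum_{k<T}G(\theta_k)\le0$.*

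*(ii) No total computable function of the instance and a rational $\xi>0$ bounds the first $k$ with $\operatorname{Res}(\theta_k,\lambda_k)\le\xi$. This remains true if the bound need only hold for runs that converge to a KKT pair with vanishing residual.*

*(iii) Given an instance and a rational $\xi>0$, deciding whether $G(\theta_k)\le\xi$ for all large $k$ is $\Sigma^0_2$-hard.*

By (iii), neither the runs that eventually meet a tolerance nor those that fail to do so are computably enumerable. Every sound, effectively checkable family of sufficient conditions therefore misses some runs that do meet the tolerance.

## 5 CONCLUSIONS

One slowly updated multiplier turns logistic regression into a universal computer. Bounded multipliers ensure the fairness of a weighted mixture, but whether the iterates themselves become fair cannot be decided from the data.

These are worst-case results. The minority share, the tolerance and the size of the violation depend on the machine and are small, and unbounded memory requires exact arithmetic. The proof also uses the harmonic schedule, under which each rest period outlasts the whole preceding run. We leave open whether this model remains undecidable with dual steps $k^{-p}$ for $p<1$.

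## REFERENCES

[P] *A Modified Proximal-Perturbed Lagrangian for Non-Convex Non-Smooth Representatives of Fairness Constraints.* Manuscript.

G. Andrade, R. Frongillo, G. Piliouras. No-regret learning in games is Turing complete. *EC*, 2023.

V. Borkar. An actor-critic algorithm for constrained Markov decision processes. *Systems & Control Letters*, 2005.

M. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science*, 1995.

V. Chatziafratis, T. Roughgarden, J. Wang. On the computational power of online gradient descent. *COLT*, 2019.

A. Cotter, H. Jiang, K. Sridharan. Two-player games for efficient non-convex constrained optimization. *ALT*, 2019.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.

Y.-P. Hsieh, P. Mertikopoulos, V. Cevher. The limits of min-max optimization algorithms: convergence to spurious non-critical sets. *ICML*, 2021.

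Y. Huang, Q. Lin. Oracle complexity of single-loop switching subgradient methods for non-smooth weakly convex functional constrained optimization. *NeurIPS*, 2023.

J. G. Kim, A. Chandra, A. Hashemi, C. Brinton. A fast single-loop primal-dual algorithm for non-convex functional constrained optimization. arXiv:2406.17107, 2024.

T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

B. Liu, K. Deng, Z. Wang, Z. Wen. A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. arXiv:2608.19847, 2026.

M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 1990.

A. Nedić, A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM Journal on Optimization*, 2009.

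R. Soare. *Recursively Enumerable Sets and Degrees.* Springer, 1987.

C. Tessler, D. Mankowitz, S. Mannor. Reward constrained policy optimization. *ICLR*, 2019.

L. Zhu, J. Li. Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity. arXiv:2607.08954, 2026.

## A  NOTATION AND BASIC ESTIMATES

Positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the method's parameters and on the list $(x_j,m_j)$. They do not depend on $\omega$, $\nu$ or the run. They come from bounds on explicit functions over cubes and are computable. We take $\omega$ sufficiently small and then $\nu$ sufficiently small, and both choices are effective. Put $h=\eta\nu$.

The estimates below hold while $|\mu_k|\le1$, a bound that Appendix B maintains inductively.

**The multiplier.** We have $B_G,M_G,L_F=O(\nu)$. For both methods, $\sum_k\gamma_k=\infty$ and

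$$|\lambda_k-\mu_k|\le C\nu,\qquad|\mu_{k+1}-\mu_k|\le\frac{C\nu}{k+1},\qquad\mu_{k+1}\ge\mu_k+\gamma_kG(\theta_k)\quad(k\ge1). \tag{4}$$

When $\mu_k\ge1/4$, the last relation is an equality and $\lambda_k=\mu_k+\rho G(\theta_k)$. For PLADA this holds because $\tau\lambda_{k-1}>B_G$, so that $u_k=0$.

Summing the second bound in (4) gives a number $E=e^{c/\nu}$ such that

$$k<k'\ \text{ and }\ |\mu_{k'}-\mu_k|\ge\tfrac14\quad\Longrightarrow\quad k'\ge E(k+1). \tag{5}$$

In particular, once $\mu$ has reached $1/4$, it changes by less than $\delta/200$ in any $C/h$ steps. Also $h\omega E\to\infty$ as $\nu\to0$.

**The primal step.** The optimality condition of the subproblem shows that both methods satisfy

$$\theta_{k+1}\in\Pi_\Theta\big[\theta_k-\eta(\nabla F(\theta_k)+\lambda_k\partial G(\theta'_k))\big], \tag{6}$$

where $\theta'_k=\theta_{k+1}$ for PLADA and $\theta'_k=\theta_k$ for GDA. Primes on coordinates refer to this point.

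With $\Phi(s)=\log(2\cosh(s/2))$, the loss is

$$F(\theta)=\text{const}+(1-\omega)\log(1+e^{-\theta^\top\bar x})+\omega\nu\sum_jm_j\Phi(\theta^\top x_j).$$

Thus $F/\nu=\text{const}-K\theta^0+\sum_{q\in Q}v_q+v_*+O(\omega+\nu)$ in $C^2$. Each step has length $O(h)$. By the choice of $K$, the bias increases by at least $ch$ per step until it reaches $1$, and then stays there.

**The bits.** Define the *pull* on a bit by $P_q=-\partial V/\partial v_q$. Define its *drive* by

$$\Delta_q=\mu_k\big(P_q-\delta\chi_q\,\partial_vB(v_q,S_q(w))\big)-1,$$

evaluated at $\theta_k$. The correction to $P_q$ has size at most $\delta/2$, and it is absent for bits without an operation. On the face $\theta^0=1$, equations (3), (4) and (6) give

$$v_{q,k+1}=\Pi_{[0,1]}\big[v_{q,k}+\tfrac h4(\Delta_q+e)\big],\qquad|e|\le\delta/100. \tag{7}$$

Likewise, the $\theta^q$ component of $\nabla F(\theta_k)+\lambda_k\nabla G(\theta_k)$ equals $-\frac\nu2(\Delta_q+e)$ for some $|e|\le\delta/100$.

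**The registers.** When all operation bits vanish, the part of $F$ that depends on $w$ is $\omega\nu R(w)$, where

$$R(w)=2\delta\sum_q\sum_\pi\Phi(S_q(\pi w))$$

and $\pi$ ranges over all signed permutations. The function $R$ is invariant under these and is strongly convex on the cube. Therefore

$$\partial_iR(w)=r_i(w)w_i,\qquad c\le r_i\le C,\qquad|r_i(w)-r_j(w)|\le C|w_i-w_j|. \tag{8}$$

Indeed, $r_i$ is the average of $\partial_{ii}R$ as the $i$th coordinate runs from $0$ to $w_i$, and exchanging two coordinates exchanges the corresponding $r_i$. In particular, $\nabla R(w)=r_0w+O(\|w\|^2)$ with $r_0=r_1(0)$.

Two further facts are

$$\partial_s[\Phi(s+v)+\Phi(s-v)-2\Phi(s)]=O(|vs|),\qquad\partial_sB(v,s)=-4\sinh v\,\sinh s\;\sigma'(v+s)\,\sigma'(v-s).$$

The first holds because its left side is smooth and vanishes on both axes. Writing $a_q=\nabla S_q$, we obtain

$$w_{k+1}=\Pi_{[-1,1]^6}\Big[w_k-h\omega\nabla R(w_k)+h\sum_q\big(O(\omega)\,v_{q,k}S_q(w_k)+\chi_q\beta_{q,k}\,v'_{q,k}S_q(w'_k)\big)a_q\Big], \tag{9}$$

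where $c\le\beta_{q,k}\le C$ whenever $\mu_k\ge1/4$.

## B  PROOFS OF KEY PROPERTIES

Put $\mu_-=1/(2-b+\delta)-\delta/100$. A time $k$ is a *checkpoint at $q$* if $\theta^0=v_q=1$, all other bits vanish, and $\mu_-\le\mu_k\le1/(1+b+\delta)$.

**Lemma 3** (One move). *Consider a checkpoint at $q\ne q_h$. If $q$ is a Re vertex, assume $w_5=\pm1$, and let $r$ be its successor with form $w_5\mp1$. Otherwise let $r$ be its only successor.*

*Then $v_r$ rises to $1$ while the other bits stay fixed. Next, $v_q$ falls to $0$ while the other bits stay fixed. The move ends at a checkpoint $k'$ at $r$ with $\mu_{k'}\le0.51$. Moreover:*

1. *$v_r=0$ until $\mu$ exceeds $0.9$.*
2. *If the falling phase begins at time $k''$, then $k'\ge E(k''+1)$, and $v_q\ge3/4$ during all but its last $C/h$ steps.*
3. *$\operatorname{Res}\ge\nu/40$ throughout the move.*

*Proof.* Differentiation gives

$$\partial_1J(0,t)=t^2,\quad\partial_2J(s,0)=-s^2,\quad\partial_2J(1,t)=-\partial_1J(t,1)=-1+6t(1-t),$$
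$$\partial_2J(s,1)=-\partial_1J(1,s)=4s^3-7s^2+2s\in[-1,\tfrac13].$$

No vertex is adjacent to both $q$ and $r$. Hence (2) yields the following pulls.

| Bit | Rising: $(v_q,v_r)=(1,t)$ | Falling: $(v_q,v_r)=(t,1)$ |
|---|---|---|
| $r$ | $\ge1+b+t/2$, with equality at $t=0$ | $\ge2-b/3$ |
| $q$ | $\ge2-b$, and $=2$ at $t=0$ | $\le2-b-(1-t)/2$, with equality at $t=1$ |
| a predecessor of $q$ | $\le1+b/2$ | $\le3/2-2t$ |
| a second successor of $q$ | $\le1+b$ | $\le3/2-2t$ |
| any other bit | $<0$ | $\le3/2-2t$ |

In both phases $g$ is within $2b$ of $\frac34-t-\frac12t^2$, apart from the marking term, which lies in $[0,\frac1{20}]$. Thus

$$g\ge\tfrac15\ \text{ for }t\le\tfrac14,\qquad g\le-\tfrac15\ \text{ for }t\ge\tfrac34. \tag{10}$$

*Rising phase, one successor.* Put $\Lambda=1/(1+b-\delta)$. Suppose that $\mu\in[\mu_-,\Lambda+\delta/100]$, and that $\mu\ge0.9$ whenever $t>0$. Then the table and (7) keep every bit other than $v_r$ fixed. The following argument maintains these two conditions.

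Wait until $t>1/4$ or $\mu\ge\Lambda$. Meanwhile $\mu$ increases by (10), and the wait is finite because $\sum\gamma_k=\infty$. By (7), $t$ stays zero while $\mu\le1/(1+b+\delta)$.

If the wait ends with $t>1/4$, then $\Delta_r\ge0.06$. If it ends with $\mu\ge\Lambda$, then $\Delta_r\ge\delta/10$. These bounds persist as $t$ increases, provided $\mu$ changes by at most $\delta/200$. Thus $t$ reaches $1$ within $C/h$ steps, and the remark after (5) justifies the proviso. At that time $\mu\in[0.9,1]$.

*Rising phase at a fork.* While $w_5=\pm1$, the corrected pull on $r$ is at least
$$1+b+t/2+2\delta\sigma'(t)\ge1+b+\delta/2.$$
The corrected pull on the other successor is at most $1+b+2\delta\sigma'(2)\le1+b+\delta/4$. The same argument therefore applies with $\Lambda=1/(1+b+3\delta/8)$. In (9), the Re term pushes $w_5$ outward by at least $ch$, while the remaining terms are $O(h\omega+h^2)$. So $w_5$ does remain at $\pm1$.

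*Falling phase.* The other bits stay fixed provided $\mu\ge\mu_-$, and $\mu\le0.51$ whenever $t<1$. Wait until $t<3/4$ or $\mu\le1/(2-b+\delta)$. By (10), $\mu$ decreases and the wait is finite. By (7), $t$ stays at $1$ while $\mu\ge1/(2-b-\delta)$.

At the end of the wait, $\Delta_q\le-0.06$ or $\Delta_q\le-\delta/10$, respectively. As before, these bounds persist and $t$ reaches $0$ within $C/h$ steps, with $\mu\in[\mu_-,0.51]$. The multiplier has dropped by more than $1/4$, so (5) gives assertion 2.

Finally, if $1/4<t<3/4$, the moving bit is interior and its drive has size at least $0.06$. Otherwise (10) gives $|\min\{\lambda,-G\}|\ge\nu/5$. This proves assertion 3. $\square$

A *visit* to $q$ consists of the move into $q$ and the move out of it. If it occupies the interval $[k_0,k_1]$, then $v_q$ vanishes at both ends, and assertion 2 gives

$$\sum_{k_0\le k<k_1}v_{q,k}=\sum_{k_0\le k<k_1}v'_{q,k}\ge k_1/2. \tag{11}$$

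Because of the idle vertices, visits to operation vertices do not overlap, except at a fork.

**Lemma 4** (Initialization). *Every run reaches a checkpoint $T_1\ge E$ at the last vertex of the start block, with $\operatorname{Res}\ge\nu/40$ until then. At that time*
$$w=A_1(1,\dots,1),\qquad e^{-Ch\omega T_1}\le A_1\le e^{-ch\omega T_1}.$$

*Proof.* During the first $C/h$ steps, (4) gives $|\lambda_k|=O(\nu\log(1/\nu))$. The loss therefore dominates (6) in the bias and the bits, and drives them to $1$ and $0$, respectively. Until they all arrive, any coordinate that has not arrived contributes at least $\nu/4$ to the residual.

From then on, while only $v_{q_s}$ can be nonzero, we have $g\ge0.7$ and $\mu$ increases. The pull on $q_s$ is at least $1+3b/2$, with equality at $v_{q_s}=0$. All other pulls are at most $1+b$. Hence $v_{q_s}$ stays zero until $\mu>1/(1+3b/2+\delta)$. It reaches $1$ at the latest $C/h$ steps after $\mu$ passes $1/(1+3b/2-\delta)$. No other bit moves, so this is a checkpoint at $q_s$.

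Now apply Lemma 3. Since $S_{q_s}\le-1$ on the cube, (9) raises every register by at least $ch$ per step while $v_{q_s}\ge3/4$, until it is clipped at $1$. There are at least $E/2$ such steps, so all registers reach $1$. In the last $C/h$ steps of the move they stay equal, by symmetry, and lose at most $C\omega\le1/2$.

The next two moves involve only idle vertices and take at least $T_1/2$ steps. Each of these steps multiplies $w$ by $1-h\omega r_1(w)$, which gives the bounds on $A_1$. $\square$

**Lemma 5** (Projection). *Let $[k_0,k_1]$ be a visit to $\mathrm{At}(\langle a,w\rangle)$, and suppose $\|w_{k_0}\|\le c$. Let $\Pi_a$ be the orthogonal projection onto $a^\perp$, and put $\varrho=1-h\omega r_0$. Then*
$$\big\|\varrho^{-(k_1-k_0)}w_{k_1}-\Pi_aw_{k_0}\big\|\le C\big(e^{-chk_1}+\|w_{k_0}\|\big)\|w_{k_0}\|.$$

*Proof.* While $w_k$ is small, no clipping occurs. Solving (9) for $w_{k+1}$ gives
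$$w_{k+1}=\varrho\big(\Pi_a+\alpha_k(I-\Pi_a)\big)w_k+O(h\omega\|w_k\|^2),\qquad0<\alpha_k\le\exp(Ch\omega v_{q,k}-chv'_{q,k}).$$
Over any interval, the sums of $v_{q,k}$ and $v'_{q,k}$ differ by at most $1$. Hence every product of consecutive $\alpha_k$ is at most $2$. By (11), the product over the whole visit is at most $e^{-chk_1}$.

Put $z_k=\varrho^{-(k-k_0)}w_k$. By variation of constants, $z_k$ differs from the solution of the linear recursion by at most
$$C\sum_{k_0\le i<k}h\omega\varrho^{\,i-k_0}\|z_i\|^2\le C\max_{k_0\le i<k}\|z_i\|^2.$$
Induction gives $\|z_k\|\le3\|w_{k_0}\|$, which also justifies the absence of clipping. Taking $k=k_1$ proves the claim. $\square$

**Lemma 6** (Branching). *Suppose a visit to $\mathrm{Re}(w_5)$ begins at time $k_0$ with $|w_5|\ge e^{-hk_0}$. The token takes the nonzero arm if $w_5>0$, and the zero arm if $w_5<0$. At the checkpoint $k_1$ at the end of that arm, $|w_{5,k_1}|\le e^{-chk_1}$ and*
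$$w_{i,k_1}=w_{i,k_0}\,e^{O(W)}\prod_{k_0\le k<k_1}(1-h\omega r_1(w_k))\quad(i\ne5),\qquad W=\max_{j\ne5}|w_{j,k_0}|.$$

*Proof.* During the move into the Re vertex $q$, (9) preserves the sign of $w_5$, and
$$|w_{5,k+1}|\ge\min\{1,\ \exp(chv'_{q,k}-Ch\omega)\,|w_{5,k}|\}.$$
When the falling phase of this move begins, at time $k''$, we thus have $|w_5|\ge e^{-Chk''}$. That phase lasts at least $(E-1)k''$ steps, with $v_q=1$ throughout. So $|w_5|=1$ at its end, and Lemma 3 selects the stated arm.

During the visit to the arm's last operation $r=\mathrm{At}(w_5)$, we have
$$|w_{5,k+1}|\le\exp(Ch\omega-chv'_{r,k})\,|w_{5,k}|.$$
Now (11) gives the bound on $w_{5,k_1}$.

All operations in $[k_0,k_1]$ act along the fifth coordinate. For $i\ne5$ we therefore have exactly $w_{i,k+1}=(1-h\omega r_i(w_k))w_{i,k}$. By (8),
$$\sum_kh\omega|r_i(w_k)-r_1(w_k)|\le CW\sum_{l\ge0}h\omega(1-ch\omega)^l\le CW.$$
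Taking logarithms of the factors completes the proof. $\square$

**Lemma 7** (Halting). *The instance has a KKT pair. From any checkpoint at $q_h$ with $\mu\le0.51$, the run converges to this pair, with $\operatorname{Res}\to0$ and $\mu_k\in[\mu_-,0.9]$.*

*Proof.* Suppose $\mu\in[\mu_-,0.9]$. The pull on $q_h$ is at least $2$, and the pull on every other vertex is at most $1+4b$. So the only bit that can move is $y=v_*$. All operation bits vanish. Hence $w_k\to0$ by (8), and $w$ has no influence on $y$ or $\mu$.

As functions of $y$, the scaled loss $f=F/\nu$ has $f'=1+O(\omega+\nu)$ and $f''=O(\omega+\nu)$. The function $g$ is within $\delta/1000$ of $\frac34-\frac32y+\frac18y^2$ in $C^2$. For $\lambda\in[0.4,1]$, the strongly convex function $f+\lambda g$ has a unique minimizer $Y(\lambda)\in[0,1]$.

The map $Y$ is Lipschitz and nondecreasing. It equals $0$ for $\lambda\le0.6$ and $1$ for $\lambda\ge0.85$, and $Y'\ge c$ wherever $0<Y<1$. Therefore $g\circ Y$ has a unique zero $\mu^*\in(0.6,0.85)$, and

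$$g(Y(\lambda))=-a(\lambda)(\lambda-\mu^*),\qquad c\le a(\lambda)\le C. \tag{12}$$

Take $\theta^0=v_{q_h}=1$, $v_*=Y(\mu^*)$, all other bits zero and $w=0$. With multiplier $\mu^*$, this is a KKT pair, whether or not a run reaches it.

For fixed $\lambda_k$, either method updates $y$ by a nondecreasing map that fixes $Y(\lambda_k)$ and has Lipschitz constant at most $1-ch$. Put $e_k=|y_k-Y(\lambda_k)|$. Then $y$ moves toward $Y(\lambda_k)$ by at least $che_k$, without overshooting. Also
$$|\lambda_{k+1}-\lambda_k|\le C\nu/k+C\nu|y_{k+1}-y_k|.$$
It follows that
$$e_{k+1}\le e_k-(1-C\nu)|y_{k+1}-y_k|+C\nu/k\le(1-ch)e_k+C\nu/k.$$
At the checkpoint, $e_k=0$ and $k\ge E$. Thus $e_k\le C/E$ from then on, and $e_k\to0$.

Substituting $\lambda_k=\mu_k+\rho\nu g(y_k)$ into (12) gives $g(y_k)=-\tilde a_k(\mu_k-\mu^*)+O(e_k)$ with $c\le\tilde a_k\le C$. Hence
$$\mu_{k+1}=(1-\nu\gamma_k\tilde a_k)\,\mu_k+\nu\gamma_k\tilde a_k\,(\mu^*+O(e_k)).$$
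This convex combination keeps $\mu_k$ in $[\mu_-,0.9]$. Since $\sum\gamma_k=\infty$, it also gives $\mu_k\to\mu^*$. Then $g(y_k)\to0$, $\lambda_k\to\mu^*$ and $y_k\to Y(\mu^*)$.

The gradient of the Lagrangian in $(y,w)$ tends to zero. Its other components are absorbed by the normal cone, so $\operatorname{Res}\to0$. $\square$

## C  PROOFS OF THE RESULTS IN SECTION 4

### C.1 PROOF OF PROPOSITION 1

In this proof, constants may depend on the instance. Put $c_k=G(\theta_k)+u_k$, which is a bounded sequence. For $k\ge1$ we have $\mu_{k+1}=\mu_k+\gamma_kc_k$ and $|\mu_{k+1}-\lambda_k|\le C$.

If $\lambda_k\le-B_G/\tau$, then $u_{k+1}=B_G$ and $c_{k+1}\ge0$. If $\lambda_k>0$, comparing $\theta_{k+1}$ with $\theta=0$ in the subproblem gives $G(\theta_{k+1})\le-\varepsilon+C/\lambda_k$. For large $\lambda_k$ we also have $u_{k+1}=0$, so $c_{k+1}\le0$.

Thus $\mu$ takes bounded steps and cannot move outward once it is outside a fixed interval. It is therefore bounded, and so is $\lambda$. Finally,
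$$\sum_{k=1}^T\gamma_kG(\theta_k)\le\mu_{T+1}-\mu_1=O(1),$$
while $\gamma_k\ge c/(k+1)$. $\square$

### C.2 PROOF OF THEOREM 1

The step-size condition holds because $L_F,M_G=O(\nu)$, and Lemma 7 provides a KKT pair.

**The invariant.** Suppose $M$ reaches an $n$th instruction. We show by induction that the run reaches a checkpoint $T_n\ge E^n$ immediately before the corresponding block, at which

$$w_i=A_n2^{-N_i}e^{\zeta_i}\quad(i\le4),\qquad|\zeta_i|\le\frac{1-2^{-n}}{100},\qquad|w_5|,|w_6|\le A_n. \tag{13}$$

Here the $N_i\in\{0,\dots,n-1\}$ are such that the counters of $M$ equal $N_2-N_1$ and $N_4-N_3$. The scale $A_n$ is $A_1$ times one factor $1-h\omega r$ for each step since $T_1$, with $r$ in the fixed interval of (8). In particular,
$$e^{-Ch\omega T_n}\le A_n\le e^{-ch\omega T_n},$$
with constants independent of $n$. Lemma 4 is the case $n=1$.

**The inductive step.** First suppose that the projections of the block are exact. The first two set $w_5=w_6=0$. An increment then halves $w_j$, and a decrement halves $w_i$. A test halves both, and its fifth projection leaves
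$$w_5=\tfrac1{13}(2w_i-3w_j),\qquad w_6=-\tfrac32w_5,$$
where $w_i,w_j$ denote the values at $T_n$. In all cases the counters are updated correctly, and $|w_5|,|w_6|\le0.6A_n$.

A block has at most five such visits. By Lemma 5, after the common factors $\varrho$ are removed, the actual result differs from the exact one by at most $\epsilon_nA_n$, where $\epsilon_n=Ce^{-ch\omega E^n}$. Since $E$ and $h\omega E$ tend to infinity as $\nu\to0$, we may assume
$$\epsilon_n\le10^{-4}\,4^{-n}\qquad\text{for all }n\ge1.$$

In a test, (13) gives $2w_i-3w_j\le-0.9w_j$ if the counter is zero, and $2w_i-3w_j\ge0.9w_j$ otherwise. So when the visit to the Re vertex begins, at time $k_0$, the actual $w_5$ has the correct sign. It also satisfies
$$|w_5|\ge c\,2^{-n}e^{-Ch\omega k_0}\ge e^{-hk_0}.$$

Lemma 6 now selects the correct arm. It multiplies the other registers by a common factor, up to logarithmic errors of at most $\epsilon_n$, after enlarging the constant in $\epsilon_n$. We include all common factors in $A_{n+1}$. The lemma also leaves $|w_5|\le e^{-chT_{n+1}}\le A_{n+1}$.

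For every type of instruction, each $\zeta_i$ changes by at most $2^{n+3}\epsilon_n\le2^{-n-1}/100$. Lemma 3 gives $T_{n+1}\ge ET_n$. This proves the invariant.

Lemmas 3, 4 and 7 keep $|\mu_k|\le1$ throughout, so $|\lambda_k|\le2$.

**(a)** If $M$ halts, the token reaches $q_h$, and Lemma 7 gives convergence. Before that checkpoint, which occurs after time $n$, Lemmas 3 and 4 give $\operatorname{Res}\ge\nu/40$.

**(b)** If $M$ does not halt, the same residual bound holds forever. By (10), $g$ is at least $1/5$ and at most $-1/5$ infinitely often, so $\theta_k$ does not converge.

Take a checkpoint $k$ with $\mu_k\le0.51$, and let $T$ be the next time that $\mu$ exceeds $0.9$. On $[k,T)$ exactly one bit is on, so $g\ge0.74$. By (5), $k\le T/E$. Hence
$$\frac1T\sum_{l<T}G(\theta_l)\ge\nu\big(0.74(1-1/E)-C/E\big)\ge\nu/2 .$$
There are infinitely many such checkpoints.

**(c)** During a move that does not involve $q_m$, we have $g\le0.76$. At a checkpoint at $q_m$, we have $g\ge0.79$. If $M$ halts, then $g\to0$. Together these facts prove the equivalence. $\square$

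### C.3 PROOF OF THEOREM 2

On the instance built from $M$, each property in (i) holds exactly when $M$ halts, by Theorem 1(a) and (b).

Suppose a bound as in (ii) existed. Evaluate it on this instance with $\xi=\nu/50$, obtaining a number $T$. By Theorem 1(a), if $M$ halts at all, it does so within $T$ instructions. This would decide the halting problem.

Finally, Theorem 1(c) with $\xi=0.77\nu$ reduces the marked-instruction problem of Section 2.3 to the problem in (iii). $\square$
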